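\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\op}{\mathsf{op}}

\title{\textbf{Orthogonalized Alternating Least Squares Can Take Triply Exponential Time on Nearly Orthogonal Tensors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonalized alternating least squares with slice-based initialization (s-ASI) was proposed by Huang, Li and You as an almost surely convergent, $O(\log\log\frac1\epsilon)$-sweep method for asymmetric orthogonal tensors. We show how little of this can be extended to noisy tensors. Under small noise, the first column of the iteration still finds a component of a full-rank orthogonal $d\times d\times d$ tensor almost surely. However, every well-conditioned tensor of this kind has a perturbation, which may be doubly exponentially small, that raises the expected number of sweeps from $O(\log d)$ to $2^{2^{2^{\Omega(\sqrt d)}}}$. This holds for both random and slice-based initialization. When the top ten weights are nearly equal, the same delay occurs with overwhelming probability for every sufficiently long run of the slice-based initializer. The perturbed tensors have no spurious local optima: the time is spent at exponentially many strict saddles, and the waiting time is roughly squared after every three of them.
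\end{abstract}

\section{Introduction}

Moment methods learn a latent variable model by decomposing an estimate $\hT=\T+\Phi$ of an orthogonal tensor $\T=\sum_{i=1}^R\lambda_i\,a_i\otimes b_i\otimes c_i$. Huang, Li and You~\cite{hly} study an algorithm for this task, Slicing Initialized Alternating Subspace Iteration (s-ASI). It runs $J$ steps of matrix subspace iteration in each mode. It then updates the three factor matrices in turn, with a QR step after each update. We call one round of three updates a \emph{sweep}. Two features of their analysis invite improvement.

\paragraph{Almost Sure Recovery} Their guarantee is stated with probability one for $\Phi=0$, and with probability $1-O(\delta_0)$ for noise proportional to $\delta_0$. One would like to remove the exceptional event at a modest price in running time. For $R<d$ this is hopeless, because noise can plant a spurious component outside the span of the true ones. For $R=d$ small noise creates no spurious optimum, so the question is real.

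\paragraph{Initialization by Subspaces} Their sufficient condition asks only that each initial factor matrix be within $45^\circ$ of the true top-$r$ subspace. A gap between $\lambda_r$ and $\lambda_{r+1}$ is enough to achieve this. One would like it to be the only gap needed.

We show that both hopes fail, by a margin that is triply exponential in $\sqrt d$.

\subsection{Summary of Contribution}

Let $\tau$ be the number of sweeps until the first columns are within distance $1/2$ of some true component.

\paragraph{Contribution to Almost Sure Recovery} For full-rank tensors and small noise, $\tau$ is finite almost surely (Proposition~\ref{prop:upper}). Yet every such tensor has an arbitrarily small perturbation for which $\Pr[\tau>t]\ge\exp(-Ct^{1/K})$ for all large $t$, with $K$ doubly exponential in $\sqrt d$. The constant $C$ is explicit, and it gives a triply exponential expectation (Theorem~\ref{thm:every}).

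\paragraph{Contribution to Initialization} We give a tensor with weights in $[1/2,1]$, a constant gap at $r=10$ and arbitrarily small noise, on which the slice-based initializer itself leads to the slow trajectories (Theorem~\ref{thm:whp}). There, the lower bound grows as the initializer is run for longer.

\begin{theorem}[Informal Lower Bound]
There are nearly orthogonal tensors without spurious local optima on which s-ASI needs $2^{2^{2^{\Omega(\sqrt d)}}}$ sweeps. This holds in expectation for every $J\le 2^d$, and on some of these tensors with overwhelming probability for every $J\ge 2^{C\sqrt d}$.
\end{theorem}

The lower bounds concern only the first column. They therefore hold for every target rank $r$, including rank-1 alternating least squares (ALS). Table~\ref{tab} compares them with earlier bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
 & Tensor & Initialization & Iterations\\\hline
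\cite{sv} & symmetric, incoherent & random, re-randomized & $O(R(\log R+\log\log d))$ w.h.p.\\
\cite{hly} & orthogonal, small noise & slice-based & $O(\log\log\frac1\epsilon)$, as stated there\\
\cite{wz} & random, overcomplete & random & polynomial lower bound\\\hline
Prop.~\ref{prop:upper} & orthogonal, no noise & random or slice-based & $\mathbb E\tau=O(\log d)$\\
Thm.~\ref{thm:every} & orthogonal, small noise & random or slice-based & $\mathbb E\tau$ triply exponential\\
Thm.~\ref{thm:whp} & orthogonal, small noise & slice-based & $\tau$ triply exponential w.h.p.
\end{tabular}
\caption{Iteration bounds for power and alternating methods.}\label{tab}
\end{table}

\section{Related Work}

\paragraph{Rank-1 methods} Power iteration with restarts and deflation decomposes a slightly perturbed symmetric orthogonal tensor in polynomial time~\cite{aghkt}. Rank-1 ALS converges to a critical point on every tensor~\cite{usch}, sometimes at a sublinear rate~\cite{ek}. Wu and Zhou~\cite{wz} prove a polynomial iteration lower bound for random overcomplete tensors, which are far from orthogonal.

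\paragraph{Rank-$r$ methods} Simultaneous iterations are analyzed in~\cite{wl,sv,hly}, and local convergence of ordinary ALS in~\cite{hinw}. It is known that matricization does not identify components with repeated weights~\cite{ay}. Theorem~\ref{thm:whp} shows how long the subsequent iteration can take to repair this.

\paragraph{Slow passage through saddles} Many first-order methods avoid strict saddles almost surely~\cite{lee,mb}, and our qualitative upper bound follows that argument. The closest lower bound is that of Du et al.~\cite{du}. They build a piecewise polynomial function with a chain of saddles on which gradient descent takes exponential time. Exponential and doubly exponential bounds are also known for learning dynamics in potential games~\cite{apps}. We know of no earlier triply exponential bound. Our setting adds a difficulty: we may choose only a tiny perturbation, and the fixed tensor makes all of our saddles strongly unstable.

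We borrow two ideas. Growing waiting times along a cycle of competing species go back to May and Leonard~\cite{ml}. Folding an exponentially long path into few dimensions by repeated squaring is the idea behind Nesterov's Chebyshev--Rosenbrock function~\cite{go}.

\section{Tensor \& Subspace Iteration Preliminaries}

Throughout, $R=d$ and $1\ge\lambda_1\ge\dots\ge\lambda_d>0$. We always use the asymmetric version of the initializer. The algorithm then commutes with orthogonal changes of basis in each mode, so we take $\T=\sum_i\lambda_i\,e_i\otimes e_i\otimes e_i$. The norm $\|\Phi\|_\op$ is the maximum of $\Phi(a,b,c)$ over unit vectors. Arithmetic is exact, and $\log$ is to base $2$.

\paragraph{The first column} A QR step only normalizes the first column. So the first columns $a,b,c$ of the three factor matrices evolve on their own:
\begin{equation}\label{eq:als}
a\propto\hT(I,b,c),\qquad b^+\propto\hT(a,I,c),\qquad c^+\propto\hT(a,b^+,I).
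\end{equation}

\paragraph{Slice-based initialization} The sums of slice products formed in~\cite{hly} are the Gram matrices $M^A,M^B,M^C$ of the three matricizations; for example $M^B=\hT_{(2)}\hT_{(2)}^\top$. Hence~\eqref{eq:als} starts from
\[
b\propto(M^B)^J\zeta,\qquad c\propto(M^C)^J\zeta',
\]
where $\zeta,\zeta'$ are independent standard Gaussian vectors. The case $J=0$ is random initialization.

\paragraph{Recovery time} We let $\tau$ be the least number of sweeps after which, for some $i$, the unit vectors $b$ and $c$ are both within $1/2$ of $\pm e_i$.

\paragraph{Parameters} We assume that $d$ exceeds a large absolute constant, and $O(\cdot)$ hides absolute constants only. Given a noise level $\eta\in(0,1/2]$, put
\begin{gather*}
n=\lfloor\sqrt d/7\rfloor,\qquad L=2^n-1,\qquad K=2^{2^{n-5}},\\
\xi=L^{-14},\qquad w=\eta^2L^{-200},\qquad \theta=w^5,\qquad \Lambda=\log(1/\theta),\qquad E=L^{30}\Lambda .
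\end{gather*}

\section{The Hard Tensor Model}

\subsection{A Counter with Exponentially Many States}

Let $V=\R\oplus\mathbb C^n$, viewed as a real Euclidean space. Its vectors are $x=(x_*,x_0,\dots,x_{n-1})$, with the complex coordinates indexed modulo $n$. Let $o=(1,0,\dots,0)$, and let $\C$ be the set of unit vectors within $10/L$ of $o$. Let $S$ be the isometry that fixes $x_*$ and multiplies $x_h$ by $\exp(2\pi\mathrm i\,2^h/L)$. With $\rho=1/(L\sqrt n)$, the \emph{counter states} are
\[
u_k=S^k\,\frac{(1,\rho,\dots,\rho)}{\sqrt{1+n\rho^2}},\qquad k\in\mathbb Z .
\]
They lie within $1/L$ of $o$.

Write $x\cdot y=(xy^\top+yx^\top)/2$. On symmetric matrices over $V$, with the Frobenius inner product, define a real-linear map $q$ into $\mathbb C^n$ by
\[
q(x\cdot y)_h=x_hy_h-\tfrac\rho2\,(x_*y_{h+1}+x_{h+1}y_*).
\]
Then $\|q\|\le2$. Also $q(u_k\cdot u_k)=0$ for every $k$, because $2^n\equiv1\pmod L$. Let $H$ be the symmetric matrix with $x^\top Hx=2x_*\operatorname{Im}x_0$, and define
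\[
G(Z)=Z-L^{-2}q^*q(Z)+L^{-20}\,\frac{HZ+ZH}2,\qquad F(x,y,z)=G(x\cdot y)\,z,\qquad v_k=1+L^{-20}u_k^\top Hu_k .
\]
The operator $G$ is positive definite. Its first term copies a vector from one mode to another, the second holds it at a counter state, and the third rewards later states.

\begin{lemma}[Counter Estimates]\label{lem:edge}
Let $x,y,z\in\C$ and $k\in\mathbb Z$, and write $F=F(x,y,z)$.
\begin{enumerate}
\item[(i)] $F=(x+y)/2+O(L^{-2})$.
\item[(ii)] If $y,z$ are within $\xi$ of $u_k$, then $\|F\|\le v_k+O(\xi^2)$, and $F/\|F\|$ is within $(1-2L^{-5})\max\{\|x-u_k\|,\xi\}$ of $u_k$.
\item[(iii)] If $x,y,z$ are all within $\xi$ of $u_k$, then $\|F\|=v_k+O(\xi^2)$.
\item[(iv)] $v_{k+1}-v_k\ge L^{-23}$ whenever $|k|\le L/8$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:edge}.

\subsection{A Ring That Carries the Counter}

Consider the graph on $\mathbb Z/10$ whose edges are the \emph{sides} $\{j,j+1\}$ and the \emph{chords} $\{j,j+3\}$. Each vertex $j$ is adjacent to every vertex of the opposite parity except $j+5$.

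Partition the $d$ coordinates into one block for each vertex and one for each edge. A vertex block has size $2n+1$ and is identified with $V$ by an arbitrary linear isometry. An edge block has size at least $(2n+1)(n+1)$, so it can hold a symmetric matrix over $V$. This is possible since $d\ge49n^2$.

For a pair $(b,c)$, let $g_j\in V$ be block $j$ of $b$ if $j$ is even, and block $j$ of $c$ if $j$ is odd. These are the \emph{main blocks}. All other blocks of $b$ and $c$ are \emph{shadows}. Define a tensor $\Psi$ by letting $\Psi(I,b,c)$ have the block
\[
G^{1/2}(g_j\cdot S^{-1}g_{j+1})\ \text{ on the side }\{j,j+1\},\qquad
\tfrac12\langle g_j,o\rangle\langle g_{j+3},o\rangle\ \text{ on the chord }\{j,j+3\},
\]
with zeros in all remaining coordinates. Then $\|\Psi\|_\op\le2$. We study
\begin{equation}\label{eq:model}
\hT=\D+w\Psi,\qquad \D\text{ block diagonal},\quad\|\D\|_\op\le2 .
\end{equation}
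Here block diagonal means that the three indices of each nonzero entry lie in one block. In particular, $\D=\T$ is allowed.

\subsection{Source of the Slowdown}

In stage $k$ the iterate sits near the saddle $g_k=u_k$, $g_{k+1}=u_{k+1}$. Since $v_{k+1}>v_k$, vertex $k+2$ slowly grows and eventually replaces vertex $k$. The blocks are reused after ten stages, but the counter has advanced. This allows exponentially many stages.

Suppose that vertex $k+2$ begins the stage with norm $2^{-t}$. It then stays exponentially small for at least about $t$ sweeps, and this has two effects. First, vertex $k+5$ has no large neighbor, so it shrinks to about $2^{-t^2}$. Stage $k+3$ will therefore last about $t^2$ sweeps. Second, the shadows of vertex $k+2$ shrink by a similar amount. They are the directions along which $\D$ would pull the iterate to a true component during stages $k+1$ and $k+2$. Those stages are much shorter than $t^2$, so the shadows have no time to grow back.

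\section{Slow Convergence under an Initialization Condition}

Scale $b$ and $c$ so that the main part of each has norm one. Write $|g_j|$ for the norm of $g_j$. Call $\hat g_j=g_j/|g_j|$ its \emph{direction} and $\ell_j=\log(1/|g_j|)$ its \emph{depth}. Let
\[
(z_0,\dots,z_9)=(0,\,0,\,1,\,E^5,\,E^{10},\,E^{10},\,E^{10},\,E^{10},\,1,\,1).
\]

\begin{definition}[$N$-Slow Initialization Condition]
A pair $(b,c)$ is $N$-slow if every shadow has norm at most $2^{-30E^{10}N}$ and, for $0\le j\le9$, the direction $\hat g_j$ is within $\xi$ of $\pm u_j$ and $|\ell_j-10Nz_j|\le N$.
\end{definition}

\begin{theorem}[Conditional Lower Bound]\label{thm:cond}
Let $\hT$ have the form~\eqref{eq:model} and let $N\ge E^{15}$. From every $N$-slow pair, $\tau>(N/100)^K$.
\end{theorem}
The proof is in Appendix~\ref{app:cond}. The precision asked of the initial pair is linear in $N$, while the delay has degree $K$ in $N$.

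\section{Performance of Random and Slice-Based Initialization}

\subsection{Lower Bounds}

\begin{theorem}[Every Orthogonal Tensor]\label{thm:every}
For every full-rank orthogonal $\T$ and every $\eta\in(0,1/2]$, there is a $\Phi$ with $\|\Phi\|_\op\le\eta$ such that, for all $J\ge0$ and $N\ge E^{15}$,
\[
\Pr\big[\tau>(N/100)^K\big]\ \ge\ 2^{-E^{15}N}\,(\lambda_d^2/2)^{2dJ}.
\]
In particular, $\mathbb E\tau\ge2^{K/2}$ whenever $J$, $\log(1/\eta)$ and $\log(1/\lambda_d)$ are at most $2^d$.
\end{theorem}

The weights are arbitrary here, so the noise can be far below all of their gaps, as the bounded noise condition of~\cite{hly} requires. The slow event is very rare, and it is compatible with a high probability guarantee. It shows that reaching failure probability $\delta$ in a single run costs $\log^K(1/\delta)$ sweeps as $\delta\to0$, up to a factor independent of $\delta$. In the next theorem the slow event is typical.

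\begin{theorem}[Overwhelming Probability]\label{thm:whp}
Let $\eta\in(0,1/2]$ and $\gamma=\eta^2/(200E^{10})$. There are an orthogonal $\T$ with distinct weights in $[1/2,1]$ and $\lambda_{10}-\lambda_{11}\ge0.3$, and a $\Phi$ with $\|\Phi\|_\op\le\eta$, such that for every $J\ge E^{15}/\gamma$,
\[
\Pr\big[\tau>(\gamma J/100)^K\big]\ \ge\ 1-2^{-\gamma J/5}.
\]
The threshold $E^{15}/\gamma$ is at most $2^{O(\sqrt d)}\eta^{-3}$.
\end{theorem}
Both proofs are in Appendix~\ref{app:init}.

\begin{remark}
In Theorem~\ref{thm:whp}, the top-$10$ eigenspaces of $M^A,M^B,M^C$ are within $O(dw^2)$ of the true subspaces, so the initializer does what it was designed to do. For small $\eta$ the instance also meets the noise bound of~\cite{hly} at the index $r=10$, though not at smaller indices. So subspace accuracy and a single gap do not give the rate stated there. The convergence argument of~\cite{hly} uses the inequality $\sigma_{\min}(X*Y)\ge\sigma_{\min}(X)\sigma_{\min}(Y)$ for entrywise products. This fails when $X$ and $Y$ are different permutation matrices, which corresponds to a mismatch between modes of the kind we exploit.
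\end{remark}

\begin{remark}
The delay is not hidden in the precision of $\Phi$. Changing the bilinear map of each edge by $O(w)$ affects only the error term of~\eqref{eq:update} below. So the nonzero entries of $\Psi$ may be rounded to $O(\sqrt d+\log(1/\eta))$ bits.
\end{remark}

\subsection{What Remains True}

\begin{proposition}[Upper Bounds]\label{prop:upper}
Let $J\ge0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\Phi=0$, then $\mathbb E\tau=O(\log d)$.
\item[(b)] If $\|\Phi\|_\op\le c_0\lambda_d^2/d$ for a small absolute constant $c_0$, then every local maximizer of $\hT(a,b,c)$ over unit vectors is within $1/4$ of a true component, up to signs, and $\tau<\infty$ almost surely.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:upper}. Part (b) applies to both of our examples once $\eta$ is small.

\section{Conclusion}

For full-rank orthogonal tensors, almost sure recovery of a component survives small noise. No useful bound on the expected time of a single run survives with it, and accurate initial subspaces do not restore one. Our examples rely on exact arithmetic and on running the iteration without restarts or added noise. We do not prove a matching upper bound, and we do not know whether $\mathbb E\tau$ is finite for every small perturbation.

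\appendix

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

We have $(x\cdot y)z=(x\langle y,z\rangle+y\langle x,z\rangle)/2$, and inner products within $\C$ are $1-O(L^{-2})$. This gives (i). Part (iv) follows from
\[
v_k=1+2L^{-20}\rho\,(1+n\rho^2)^{-1}\sin(2\pi k/L).
\]

Let $u=u_k$ and $p\perp u$. Subtract a multiple of $u$ from $p$ to get $p'$ with $p'_*=0$. Then $\|p'\|\ge\|p\|$ and
\[
q(u\cdot p)_h=q(u\cdot p')_h=u_hp'_h-\tfrac\rho2u_*p'_{h+1},
\]
where $u_*,u_h$ are the coordinates of $u$. Since $|u_h|=\rho u_*$, we get $\|q(u\cdot p)\|\ge\rho\|p\|/3$.

Let $F_0$ be $F$ without the term containing $H$. Then $F_0(u,u,u)=u$ and $F_0(u,u,p)=0$. Also $F_0(p,u,u)=F_0(u,p,u)=\Gamma p/2$, where $\Gamma$ is the symmetric operator on $u^\perp$ with
\[
\langle\Gamma p,p\rangle=\|p\|^2-2L^{-2}\|q(u\cdot p)\|^2 .
\]
Hence $0\preceq\Gamma\preceq(1-3L^{-5})I$.

Suppose that $y,z$ are within $\xi$ of $u$, and put $\beta=\max\{\|x-u\|,\xi\}\le11/L$. Let $x^\perp,y^\perp$ be the projections onto $u^\perp$. By trilinearity,
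\[
F(x,y,z)=v_ku+\tfrac12\Gamma(x^\perp+y^\perp)+\tfrac12L^{-20}(Hu)^\perp+O(\beta^2).
\]
The two middle terms are orthogonal to $u$, which gives (iii). The direction of $F$ is within
\[
\tfrac12(1-3L^{-5})(\beta+\xi)+O(L^{-20}+\beta^2)
\]
of $u$. This is at most $(1-2L^{-5})\beta$ if $\beta\le2\xi$, and at most $0.8\beta$ otherwise.

It remains to bound the norm in (ii). For any unit $x'$, put $t=\min\|x'\pm y\|$. Then $\|x'\cdot y\|^2\le1-t^2/4$, so
\[
\langle G(x'\cdot y),x'\cdot y\rangle\le v_k-t^2/4+O(L^{-20}(t+\xi))\le v_k+O(\xi^2).
\]
The same holds with $z$ in place of $y$. Now apply the Cauchy--Schwarz inequality for $G$ to $\langle F,x'\rangle=\langle G(x\cdot y),x'\cdot z\rangle$. \qed

\section{Proof of Theorem~\ref{thm:cond}}\label{app:cond}

The sign of any $g_j$ can be changed by a symmetry of $\hT$: negate $g_j$ and block $j$ of $a$, and negate both $a$ and $b$ on every edge block at $j$. So we may assume that initially all $\hat g_j\in\C$.

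Write $b_j,c_j$ for vertex blocks and $b_{ij},c_{ij}$ for edge blocks, and write $i\sim j$ for adjacency. The \emph{shadow size} $\sigma_j$ is the larger of $\max_{i\sim j}\|c_{ij}\|$ and
\[
\|c_j\|/|g_j|\quad(j\text{ even}),\qquad \|b_j\|\quad(j\text{ odd}).
\]

Fix an integer $0\le k\le L/8$ and label the vertices $k,\dots,k+9$, reading other labels modulo $10$. A vertex $j$ is \emph{small} if $|g_j|\le\theta$. A vertex $j\in\{k,k+1,k+2\}$ is \emph{locked} if $\|\hat g_j-u_j\|\le\xi$. The vertices $k+5,k+6,k+7$ are \emph{remote}.

\begin{definition}
A pair is $k$-regular if all $g_j$ are nonzero and the following hold.
\begin{enumerate}
\item[(R1)] All $\hat g_j\in\C$. Vertices $k$ and $k+1$ are locked, and $k+2$ is locked or small.
\item[(R2)] $|g_k|\ge\theta$, and $k+3,\dots,k+9$ are small.
\item[(R3)] $|g_{j-1}|,|g_j|,|g_{j+1}|\le|g_{j+3}|$ for every remote $j$.
\item[(R4)] $\sigma_j\le\theta$ for every vertex, and $\|b_{ij}\|\|c_{ij}\|\le\theta|g_i||g_j|$ for every edge.
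\end{enumerate}
\end{definition}

In a regular pair, each coordinate is at most $\theta$ in absolute value in $b$ or in $c$. So a regular pair has not recovered a component.

\subsection{One Sweep}

\begin{lemma}\label{lem:sweep}
Apply one sweep to a $k$-regular pair, and let $f_j=|g_j^+|/|g_j|$.
\begin{enumerate}
\item[(a)] All $\hat g_j^+\in\C$. For $j=k,k+1,k+2$,
\[
\|\hat g_j^+-u_j\|\le(1-L^{-5})\max\{\|\hat g_j-u_j\|,\xi\}.
\]
\item[(b)] For every $j$, $f_j\le\min\{2,\,8\max_{i\sim j}|g_i|^2\}$. For $j=k,k+1,k+2$, $f_j=1+O(L^{-2})$. If $j$ is remote then $f_j\ge|g_{j+3}|^2/30$, and otherwise $f_j\ge1/5$.
\item[(c)] If $k+2$ is small, then $f_{k+9}\ge0.9$, and $f_j\le0.3$ for $k+3\le j\le k+8$.
\item[(d)] $f_{k+9}\le1$. If $k+2$ is locked, then $\log(f_{k+2}/f_k)\ge L^{-24}$.
\item[(e)] $\sigma_j^+\le\theta^{-1}|g_j|^2\sigma_j$ for every $j$, and the edge inequalities in (R4) still hold.
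\end{enumerate}
\end{lemma}

\begin{proof}
Write the sweep as
\[
a=\hT(I,b,c)/w,\qquad \nu b^+=\hT(a,I,c)/w,\qquad \nu'c^+=\hT(a,b^+,I)/w,
\]
where $\nu,\nu'>0$ normalize the main parts. By (R4), the edge block $a_{ij}$ differs from that of $\Psi(I,b,c)$ by at most $2\theta|g_i||g_j|/w$. Moreover,
\begin{equation}\label{eq:a}
\|a_{ij}\|\le3|g_i||g_j|,\qquad
\|a_j\|\le\begin{cases}2\sigma_j|g_j|^2/w,&j\text{ even},\\ 2\sigma_j|g_j|/w,&j\text{ odd}.\end{cases}
\end{equation}
The argument for (a)--(d) is run twice: first for even $j$, and then for odd $j$, using the conclusions for even vertices.

\emph{The update.} For $i$ of the opposite parity to $j$, let $\tilde g_i$ be the value of vertex $i$ when $j$ is updated. This is $g_i$ for even $j$ and $g_i^+$ for odd $j$. Let $y_i$ be its direction, and put
\[
m_i=|g_i||\tilde g_i|,\qquad \phi_j=m_{j-1}+m_{j+1}+\tfrac14(m_{j-3}+m_{j+3}).
\]
In both passes $y_i\in\C$, and $y_i$ is within $\xi$ of $u_i$ if $i$ is locked. Also $m_i\le2|g_i|^2$, and $m_i\ge|g_i|^2/5$ unless $i$ is remote. Whichever of $m_{k+1}$ and $m_k+m_{k+2}$ occurs in the pass equals $1+O(L^{-2})$, and the other weights are $O(\theta^2)$.

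Before normalization, the new main block at $j$ is
\begin{equation}\label{eq:update}
|g_j|\Big(\sum_{i\sim j}m_iF_{j,i}+O(w)\,(\phi_j+|g_j|^2)\Big),
\end{equation}
where
\begin{gather*}
F_{j,j+1}=F(\hat g_j,S^{-1}\hat g_{j+1},S^{-1}y_{j+1}),\qquad
F_{j,j-1}=S\,F(S^{-1}\hat g_j,\hat g_{j-1},y_{j-1}),\\
F_{j,i}=\tfrac14\langle\hat g_j,o\rangle\langle\hat g_i,o\rangle\langle y_i,o\rangle\,o=\tfrac14o+O(L^{-2})\qquad(i=j\pm3).
\end{gather*}
Indeed, the errors in the blocks $a_{ij}$ contribute $O(\theta/w)|g_j|\phi_j$. By~\eqref{eq:a}, the tensor $\D$ contributes $O(\theta^2|g_j|^3/w^2)$ for even $j$. For odd $j$ we have $\|b_j^+\|=O(\sigma_j|g_j|^2/w^2)$, so $\D$ contributes $O(\theta^2|g_j|^3/w^4)$.

\emph{Norms.} A vertex that is not remote is adjacent to $k+1$, or to both $k$ and $k+2$. So it has $\phi_j\ge1/4-O(L^{-2})$. A remote vertex has $\phi_j\ge m_{j+3}/4\ge|g_{j+3}|^2/20\ge|g_j|^2/20$, by (R3). In either case the error inside the parentheses of~\eqref{eq:update} is $O(w\phi_j)$.

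Let $\mu_j$ be the norm of the vector in those parentheses. Lemma~\ref{lem:edge}(i) gives $\mu_j=(1+O(L^{-2}))\phi_j$. Since $\phi_j=1+O(L^{-2})$ for $j=k,k+1,k+2$, the normalizer is $1+O(L^{-2})$. Thus $f_j=(1+O(L^{-2}))\phi_j$, and (b) and (c) can be read off from the graph.

\emph{Directions.} Up to $O(L^{-2})$, the vector $\hat g_j^+$ is a convex combination with one term for each neighbor. The term of a chord is $o$. The term of a side is within $10/L$ of $o$, and within $6/L$ if the neighbor is locked.

Chords and locked neighbors carry at least $1/100$ of the weight. If $j$ is not remote, this is because all other neighbors are small. If $j$ is remote, the chord to $j+3$ has weight at least $|g_{j+3}|^2/20$, while by (R3) the two sides have total weight at most $4|g_{j+3}|^2$. Hence $\|\hat g_j^+-o\|\le9.96/L+O(L^{-2})$, and $\hat g_j^+\in\C$.

For $j=k,k+1,k+2$, all but $O(w)$ of the vector in~\eqref{eq:update} comes from sides to locked neighbors. Lemma~\ref{lem:edge}(ii) places each of these terms in a convex cone around $u_j$. Since $w\le L^{-200}$, this proves (a).

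\emph{Growth rates.} By Lemma~\ref{lem:edge}(ii)--(iv),
\begin{align*}
\mu_k&=m_{k+1}(v_k+O(\xi^2)),&
\mu_{k+2}&=m_{k+1}(v_{k+1}+O(\xi^2))\quad\text{if $k+2$ is locked},\\
\mu_{k+1}&\ge(m_k+m_{k+2})(v_k-O(\xi^2)),&
\mu_{k+9}&\le(m_k+m_{k+2})(v_{k-1}+O(\xi^2)).
\end{align*}
For the last bound, note that $S^{-1}\hat g_k$ and $S^{-1}y_k$ are within $\xi$ of $u_{k-1}$. The normalizer for the parity of $k+1$ is at least $\mu_{k+1}(1-O(\theta^2))$. As $\xi^2=L^{-28}$, part (d) follows from Lemma~\ref{lem:edge}(iv).

\emph{Shadows.} Only $\D$ contributes to the new shadows. By~\eqref{eq:a}, both $\|c_j^+\|/|g_j^+|$ for even $j$ and $\|b_j^+\|$ for odd $j$ are $O(\sigma_j|g_j|^2/w^2)$. On an edge,
\[
\|b_{ij}^+\|=O(w^{-1})|g_i||g_j|\|c_{ij}\|,\qquad
\|c_{ij}^+\|=O(w^{-2})|g_i|^2|g_j|^2\|c_{ij}\|.
\]
This bounds $\sigma_j^+$. The product of the last two norms is $O(\theta^2/w^3)|g_i|^3|g_j|^3$. By (b) and (R3), $|g_j^+|\ge|g_j|^3/30$ for every $j$. So this product is at most $\theta|g_i^+||g_j^+|$.
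\end{proof}

\subsection{One Stage}

Define lower and upper time scales by
\[
t_i=E^{5i}N,\quad T_i=100\,t_i\quad(i=0,1,2),\qquad t_{k+3}=t_k^2/100,\quad T_{k+3}=E^3T_k^2 .
\]
Then $E^{15}\le t_k\le T_k$, and
\begin{equation}\label{eq:sep}
t_{k+1}\ge E^4T_k\qquad\text{for all }k\ge0 .
\end{equation}
For $k\le2$ this follows from $N\ge E^{15}$. If it holds for $k$, then $t_{k+4}\ge E^8T_k^2/100\ge E^4T_{k+3}$, so it holds for $k+3$.

Call a pair \emph{$k$-ready} if it is $k$-regular and
\begin{enumerate}
\item[(P1)] $t_k\le\ell_{k+2}\le T_k$, \ $2t_{k+1}\le\ell_{k+3}\le T_{k+1}/2$, \ and $3t_{k+2}\le\ell_{k+4}$;
\item[(P2)] $\ell_j\le T_{k+2}/4$ for all $j$, and $\ell_{k+8},\ell_{k+9}\le T_k$;
\item[(P3)] $\sigma_k\le2^{-t_{k+1}}$ and $\sigma_{k+1}\le2^{-2t_{k+2}}$.
\end{enumerate}

\begin{lemma}\label{lem:stage}
Start from a $k$-ready pair, with $0\le k\le L/8$. The iterates are $k$-regular until the first time that $|g_k|<\theta$. This happens after between $t_k/2$ and $ET_k$ sweeps, and the pair reached is $(k+1)$-ready.
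\end{lemma}

\begin{proof}
We use induction on the number of sweeps. Each estimate below for the current pair uses Lemma~\ref{lem:sweep} only at earlier pairs. Together the estimates show that the current pair is $k$-regular unless $|g_k|<\theta$. Letters refer to the parts of that lemma.

\emph{Duration and (R1).} By (b), $\ell_{k+2}$ changes by at most $1$ per sweep. So $k+2$ is small for the first $t_k-\Lambda$ sweeps. By (a), it is locked after $L^7$ sweeps and stays locked. This maintains (R1).

From then on, $\ell_{k+2}-\ell_k$ falls by at least $L^{-24}$ per sweep, by (d). It is at least $-\Lambda$ while $|g_k|\ge\theta$. So the stage has at most $ET_k$ sweeps.

Call a sweep \emph{early} if $k+2$ has been small at all times up to its start, and \emph{late} otherwise. Late sweeps come after at least $t_k/2$ early ones. There are at most $2\Lambda L^{24}+1\le E$ of them.

\emph{Upper bounds on depths.} By (b), no depth falls by more than $1$ in a sweep, and a depth that is not remote rises by at most $3$. Hence, throughout the stage,
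\[
\ell_k\le\Lambda+1,\qquad \ell_{k+8},\ell_{k+9}\le4ET_k ,
\]
and by~\eqref{eq:sep},
\begin{equation}\label{eq:next}
t_{k+1}\le\ell_{k+3}\le T_{k+1},\qquad 2t_{k+2}\le\ell_{k+4}\le T_{k+2}/2 .
\end{equation}
A remote depth $\ell_j$ rises by at most $2\ell_{j+3}+5\le9ET_k$ per sweep. So all depths stay below $T_{k+2}/4+9E^2T_k^2\le T_{k+3}/4$. This gives (P2) for $k+1$.

\emph{(R2).} Vertex $k+9$ stays small by (d). By (c), each of $\ell_{k+3},\dots,\ell_{k+8}$ rises by at least $1$ in every early sweep. It loses at most $E$ in all late sweeps together. So these vertices stay small, and they end the stage at depth above $\Lambda+1$.

\emph{(R3).} The bounds above give $\ell_{k+4}\ge\ell_{k+8}$. Consider the five differences
\[
\ell_i-\ell_{k+8}\quad(i=k+5,k+6),\qquad \ell_i-\ell_{k+9}\quad(i=k+5,k+6,k+7).
\]
In an early sweep $f_{k+5},f_{k+6}\le8\theta^2$. So by (b) and (c), each difference rises by at least $1$. In a late sweep it falls by at most $4$. Hence all five remain nonnegative, which gives (R3) for $j=k+5,k+6$. For $j=k+7$ it follows from the preceding paragraph, including at the end of the stage. The next stage also needs it for $j=k+8$, where it holds because $|g_{k+1}|>\theta$.

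\emph{(R4).} By (e), $\sigma_j$ does not increase while $j$ is small, and it never increases by more than a factor $2^\Lambda$ in a sweep. Since $\Lambda ET_k\le t_{k+1}/2$, we have $\sigma_k\le\theta$ and $\sigma_{k+1}\le2^{-t_{k+2}}$ throughout. It remains to treat $\sigma_{k+2}$.

\emph{Squaring.} At least $t_k/5$ sweeps start at a time between $t_k/4$ and $t_k/2$, and all of them are early. At these times the four neighbors $k+2,k+4,k+6,k+8$ of $k+5$ have depth at least $t_k/4$. By (b) and (e), each such sweep raises both $\ell_{k+5}$ and $\log(1/\sigma_{k+2})$ by at least $t_k/4$. The total gain is at least $t_k^2/20=5t_{k+3}$.

Neither quantity falls in an early sweep, and the late sweeps cost at most $E\Lambda$. So $\sigma_{k+2}\le\theta$ throughout. At the end of the stage, $\ell_{k+5}\ge3t_{k+3}$ and $\sigma_{k+2}\le2^{-2t_{k+3}}$. With~\eqref{eq:next} and the bound on $\sigma_{k+1}$, this gives (P1) and (P3) for $k+1$.

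Finally, at the end of the stage $k+1$ and $k+2$ are locked, and all other vertices are small. So the pair is $(k+1)$-regular.
\end{proof}

An $N$-slow pair is $0$-ready, as one checks directly from the definitions. Apply Lemma~\ref{lem:stage} for $k=0,1,\dots,k^*$, where $k^*=3\cdot2^{n-5}\le L/8$. Every pair along the way is regular. The last stage alone has at least $t_{k^*}/2=50(N/100)^K$ sweeps. This proves Theorem~\ref{thm:cond}. \qed

\section{Proofs for the Initialization}\label{app:init}

The three indices of a nonzero entry of $\Psi$ lie in three different blocks. So in each mode, the matricizations of $\D$ and $\Psi$ have disjoint column supports. In particular,
\begin{equation}\label{eq:gram}
M^B=\D_{(2)}\D_{(2)}^\top+w^2\,\Psi_{(2)}\Psi_{(2)}^\top,\qquad \|\Psi_{(2)}\|^2\le4d .
\end{equation}
The second term is supported on the main blocks of $b$. It is block diagonal because each edge has only one even endpoint. The same statements hold for $M^C$ and the odd vertices.

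\subsection{Proof of Theorem~\ref{thm:every}}

Take $\D=\T$ and $\Phi=w\Psi$. Let $(b^*,c^*)$ have main blocks $2^{-10Nz_j}u_j$ and zero shadows. Every pair whose members are within $\delta=2^{-31E^{10}N}$ of $b^*$ and $c^*$ is $N$-slow after scaling.

By~\eqref{eq:gram}, the eigenvalues of $M^B$ lie in $[\lambda_d^2,2]$. So the preimage under $(M^B)^J$ of the $\delta$-ball around $b^*$ contains a ball of radius $2^{-J}\delta$ whose center has norm at most $2\lambda_d^{-2J}$. The directions of this ball contain a spherical cap of Euclidean radius $\delta'=\frac12\delta(\lambda_d^2/2)^J$. Such a cap has measure at least $(\delta'/4)^d$.

The same holds independently for $c$. So the initial pair is $N$-slow with probability at least $(\delta'/4)^{2d}\ge2^{-E^{15}N}(\lambda_d^2/2)^{2dJ}$, and Theorem~\ref{thm:cond} applies.

For $N=E^{15}$, the delay exceeds $2^K$. Under the stated bounds the probability is at least $2^{-2^{O(d)}}\ge2^{-K/2}$. \qed

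\subsection{Proof of Theorem~\ref{thm:whp}}

For $0\le j\le9$, identify vertex block $j$ with $V$ so that $u_j$ is a coordinate vector $e_{i_j}$. Choose two further coordinates $i_j',i_j''$ in that block. Put $s=\eta/2$, so that $\gamma=s^2/(50E^{10})$.

Let $\Phi_0$ have the entry $s$ at $(i_j',i_j,i_j'')$ for even $j$ and at $(i_j',i_j'',i_j)$ for odd $j$, and zeros elsewhere. Then $\|\Phi_0\|_\op=s$. Take $\Phi=\Phi_0+w\Psi$ and $\D=\T+\Phi_0$.

Choose distinct weights with
\[
0\le2^{-10\gamma z_j}-s^2-\lambda_{i_j}^2\le\gamma/100\qquad(0\le j\le9),
\]
and all other weights in $[0.5,0.6]$. The ten weights $\lambda_{i_j}$ exceed $0.9$, which gives the gap after the coordinates are sorted.

In each mode the Gram matrix of $\D$ is diagonal. Its entries are the $\lambda_i^2$, increased by $s^2$ at the indices that $\Phi_0$ uses in that mode. By~\eqref{eq:gram} and $dw^2=o(\gamma)$, the matrices $M^B$ and $M^C$ have the following properties.
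\begin{itemize}
\item On main block $j$, the top eigenvalue is $2^{-10\gamma z_j\pm\gamma/20}$ and its eigenvector is within $O(dw^2)$ of $u_j$. The other eigenvalues are at most $1/2$.
\item On every shadow block, all eigenvalues are at most $1-s^2\le2^{-50E^{10}\gamma}$.
\end{itemize}

Put $N=\gamma J\ge E^{15}$. With probability at least $1-11\cdot2^{-N/4}\ge1-2^{-N/5}$, both Gaussian vectors have norm at most $2^{N/4}$, and their coefficients on the ten top eigenvectors have absolute value at least $2^{-N/4}$.

On this event, after $J$ steps and scaling, each $\hat g_j$ is within $O(dw^2+0.6^J2^{N/2})\le\xi$ of $\pm u_j$. Each depth is within $N/2+N/10+1\le N$ of $10Nz_j$. Each shadow has norm at most $2^{-50E^{10}N+N}$. So the pair is $N$-slow, and Theorem~\ref{thm:cond} applies. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\paragraph{Part (a)} List the vectors of~\eqref{eq:als} in the order computed, starting with $x^{(0)}=b$ and $x^{(1)}=c$. Fix $i\ne j$ and let $\Delta_t=\ln|\lambda_ix_i^{(t)}/(\lambda_jx_j^{(t)})|$. Then $\Delta_{t+1}=\Delta_t+\Delta_{t-1}$. With Fibonacci numbers $\mathsf F_t$,
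\[
\Delta_t=\mathsf F_{t+1}m+\mathsf F_{t-1}X+\mathsf F_tY,\qquad
\mathsf F_{t+1}\Delta_{t+1}-\mathsf F_{t+2}\Delta_t=\pm(X-Y).
\]
Here $m=(2J+1)\ln(\lambda_i/\lambda_j)$, and $X,Y$ are independent logarithms of absolute ratios of standard Gaussians. They have bounded density and finite mean.

So, except with probability $O(\log d/\mathsf F_t)$, we have $|\Delta_t|\ge\ln(2\sqrt d)+1$ and $|X-Y|\le\mathsf F_{t+1}$. Then $\Delta_t$ and $\Delta_{t+1}$ have the same sign and absolute value at least $\ln(2\sqrt d)$.

The weights can be removed from these ratios in the same way: subtracting $\ln(\lambda_i/\lambda_j)$ from $\Delta_t$ only replaces $\mathsf F_{t+1}m$ by $(\mathsf F_{t+1}-\frac1{2J+1})m$. The conclusion is unchanged if $|m|\le\sqrt{\mathsf F_t}$ and we enlarge the threshold for $|\Delta_t|$ by $|m|$. If $|m|>\sqrt{\mathsf F_t}$, the deterministic term dominates unless $|X|+|Y|>\sqrt{\mathsf F_t}/4$. The total failure probability is $O(\log d/\sqrt{\mathsf F_t})$.

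If no pair $i,j$ fails, one coordinate exceeds all others by a factor $2\sqrt d$ in both $x^{(t)}$ and $x^{(t+1)}$. Both vectors are then within $1/2$ of that coordinate vector, up to sign. Hence $\Pr[\tau>t]=O(d^2\log d/\sqrt{\mathsf F_{3t}})$, which gives (a).

\paragraph{Part (b)} Put $\eta=\|\Phi\|_\op$. At a critical point $(a,b,c)$ with value $v$, the Hessian on tangent vectors $p=(p_a,p_b,p_c)$ is
\[
\mathcal Q(p)=2\big[\hT(p_a,p_b,c)+\hT(p_a,b,p_c)+\hT(a,p_b,p_c)\big]-v\|p\|^2 .
\]
We first show that $\mathcal Q\le0$ forces the point to be near a component.

If $\mathcal Q\le0$, then $v\ge0$, and taking $p_a=0$ shows that $\|\hT(a,I,I)\|=v$. Hence $\lambda_i|a_i|\le v+\eta$ for all $i$, and likewise for $b$ and $c$. In particular $v\ge\lambda_d/(2\sqrt d)$, so $\delta:=\eta/v^2\le4c_0$.

Put $(A_i,B_i,C_i)=\lambda_i(a_i,b_i,c_i)/v$. These numbers have modulus at most $1+O(\delta)$. Stationarity gives $|A_i-B_iC_i|\le\delta$, and the same after cyclic permutation. So for each $i$, either all three are $O(\delta)$, or all three have modulus $1+O(\delta)$ and positive product. By stationarity again, the coordinates of the first kind have total norm $O(\delta)$ in each of $a,b,c$.

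Suppose that two coordinates are of the second kind. After sign changes, the restrictions of $a,b,c$ to their plane are positive and parallel up to angle $O(\delta)$. Take $p_a,p_b,p_c$ to be consistently oriented unit normals to these restrictions in that plane. Then $\mathcal Q(p)=(3+O(\delta))v>0$, a contradiction. So exactly one coordinate is of the second kind, and the point is within $O(\delta)$ of a component, up to signs.

For almost sure convergence we use two published results.
\begin{itemize}
\item If $\hT(I,b,c)\ne0$ initially, the normalized iteration~\eqref{eq:als} converges to a critical point with $v>0$ \cite[Proposition~1 and Theorem~11]{usch}.
\item Suppose that a $C^1$ self-map of a manifold pulls null sets back to null sets. Then the points whose orbits converge to a fixed point at which the Jacobian has spectral radius above $1$ form a null set \cite[Theorem~4]{mb}.
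\end{itemize}
We apply the second to the sweep on the invariant open set $\{\hT(I,b,c)\ne0\}$. In each mode, the slice of $\hT$ at the normalized all-ones vector is invertible. Hence almost every slice is invertible. A single update keeps one vector and applies its slice to the other. By Fubini's theorem, it pulls null sets back to null sets. The matrices $M^B,M^C$ are invertible too, so the initial pair has a density. Thus the limit almost surely has spectral radius at most $1$.

The linearized sweep $p\mapsto p^+$ is cyclic block maximization of $\mathcal Q$. Therefore
\[
\mathcal Q(p^+)-\mathcal Q(p)=v\|p^+-p\|^2\ge c_1\|\nabla\mathcal Q(p)\|^2\ge c_2\,\mathcal Q(p)
\]
for some $c_1,c_2>0$ depending on the critical point. A positive value of $\mathcal Q$ would grow geometrically, and the spectral radius would exceed $1$. So $\mathcal Q\le0$ at the limit almost surely, and $\tau<\infty$. \qed

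\end{document}
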